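# A Short Proof of the Error Bound for Compressed Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed least squares regresses a response on $d$ random linear combinations of the predictors. Thanei, Heinze and Meinshausen bounded its mean squared error by assigning an explicit shrinkage factor to each principal component. We give a short, self-contained proof of their bound. For each component we keep one line of the random $d$-dimensional subspace, and the shrinkage factor follows from the inequality $\mathbb E[1/Z]\ge 1/\mathbb E[Z]$. No fourth-moment matrix is computed and no optimization problem is solved. The same argument gives their bound for the averaged estimator, and with one more step it gives the best possible shrinkage factors.

## 1 Introduction

Consider the linear model $Y=X\beta+\varepsilon$, with a fixed design $X\in\mathbb R^{n\times p}$, coefficients $\beta\in\mathbb R^p$, and noise with mean zero and covariance $\sigma^2I_n$. When $p$ is large, one can save computation by regressing $Y$ on the columns of $X\phi$, where $\phi\in\mathbb R^{p\times d}$ is random and $d$ is small. This lowers the variance of the fit to $\sigma^2d$, and the main task is to control the bias it creates.

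Maillard and Munos (2009) analysed this method through the Johnson–Lindenstrauss lemma. Kabán (2014) obtained a bias bound of order $1/d$ by computing fourth moments of $\phi$. Thanei, Heinze and Meinshausen (2017) optimized within Kabán's argument to reach their main result, Theorem 1 below, which treats each principal component separately. Slawski (2018) reviews that proof and the limits of the bound, and we know of no other proof. Finer estimates of the expected projection are given by Dereziński et al. (2020) and Dereziński and Rebrova (2022), under further conditions and by considerably longer arguments. Wang and Townsend (2026) describe the angle between the leading principal components and the random subspace exactly, using hypergeometric functions of matrix argument.

The proof given here combines three familiar devices.

- **Symmetry.** The expected projection is diagonal in the basis of principal components (Marzetta et al., 2011; Slawski, 2018). For $d=1$, Gower and Richtárik (2015) bound it from below by symmetry and Jensen's inequality, with a different result; see also Gower (2016, Section 2.10). Theirs is the closest earlier argument we know.
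- **A test vector built from one row of $\phi$.** This is the rank-one case of a construction used by Halko et al. (2011) and by Hardt and Price (2014).
- **The relation between the $\chi^2_d$ and $\chi^2_{d+2}$ densities.** This is classical (Casella and Berger, 2002, Section 3.6).

Our contribution is to show that together they give exactly the factors of Thanei et al. in a few lines. The proofs do not rely on any result from these works.

Section 2 states the bound, explains the argument and identifies the optimal factors. Section 3 treats averaging over projections, and Section 4 compares the two proofs. All proofs are given in full in the Appendix.

## 2 Theoretical Results

Let $\phi$ have i.i.d. $\mathcal N(0,1/d)$ entries, independent of $\varepsilon$. The compressed least squares estimator is

$$
\hat\beta_d^{\phi}=\phi\,\operatorname*{argmin}_{\gamma\in\mathbb R^d}\|Y-X\phi\gamma\|^2 .
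$$

For an orthogonal matrix $V$, replacing $(X,\beta,\phi)$ by $(XV,V'\beta,V'\phi)$ preserves $X\beta$, $X\phi$ and the law of $\phi$. Like Thanei et al., we may therefore work in the basis of principal components:

$$
\Sigma=X'X=\operatorname{diag}(\lambda_1,\dots,\lambda_p),\qquad s=\operatorname{trace}(\Sigma).
$$

The columns $x_1,\dots,x_p$ of $X$ are then orthogonal, with $\|x_i\|^2=\lambda_i$. Expectations are taken over both $\phi$ and $\varepsilon$.

**Theorem 1** (Thanei et al., 2017, Theorem 2). *If $\operatorname{Rank}(X)\ge d$, then*

$$
\mathbb E\|X\beta-X\hat\beta_d^{\phi}\|^2\le\sigma^2d+\sum_{i=1}^p\beta_i^2\lambda_iw_i,
$$

*where*

$$
w_i=\frac{(1+1/d)\lambda_i^2+(1+2/d)\lambda_is+s^2/d}{(d+2+1/d)\lambda_i^2+2(1+1/d)\lambda_is+s^2/d}.
$$

After multiplication by $d$, the numerator of $w_i$ is $(\lambda_i+s)\big((d+1)\lambda_i+s\big)$ and the denominator is $\big((d+1)\lambda_i+s\big)^2$. Hence

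$$
1-w_i=\frac{d\lambda_i}{(d+1)\lambda_i+s}. \tag{1}
$$

The original proof bounds the bias by

$$
\min_{b\in\mathbb R^p}\ \mathbb E\|X\beta-X\phi\phi'b\|^2 \tag{2}
$$

and evaluates this minimum. We look instead at the angle between a single column $x_i$ and the column space of $X\phi$.

**Definition 1.** Let $P$ be the orthogonal projection onto the column space of $X\phi$, so that $X\hat\beta_d^\phi=PY$, and let $\bar P=\mathbb E[P]$. Set $t_i=\mathbb E\|Px_i\|^2/\lambda_i$ if $\lambda_i>0$, and $t_i=0$ otherwise.

Thus $t_i\in[0,1]$ is the mean squared cosine of that angle. The following lemma contains everything we need about it.

**Lemma 1.** *If $\operatorname{Rank}(X)\ge d$, then for every $i$:*

*i) $\bar Px_i=t_ix_i$;*

*ii) $t_i\ge1-w_i$.*

Part i) holds because changing the sign of a row of $\phi$ preserves its law. For part ii), the angle to a subspace is at most the angle to any line inside it. The column space of $\phi$ contains a vector $\xi$ with independent coordinates, all standard normal except the $i$-th, whose square is $\chi^2_d$. We use the line through $X\xi$.

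Theorem 1 then follows from Pythagoras' theorem, which gives the exact formula

$$
\mathbb E\|X\beta-X\hat\beta_d^{\phi}\|^2=\sigma^2d+\sum_{i=1}^p\beta_i^2\lambda_i(1-t_i). \tag{3}
$$

This is also the formula in Theorem 3 of Thanei et al. They write $1/\eta_i$ for the mean of the $i$-th diagonal entry of $M=\phi(\phi'\Sigma\phi)^{-1}\phi'$. Since $P=XMX'$, we have $x_i'Px_i=\lambda_i^2M_{ii}$. So $t_i$ is their $\lambda_i/\eta_i$, read as zero when $\lambda_i=0$.

One more application of Jensen's inequality gives the optimal factors. They are not needed for Theorem 1. Write $\alpha_i=\lambda_i/s$ and

$$
v_d(\alpha)=\mathbb E\Big[\frac{1-\alpha}{1-\alpha+\alpha\chi_d^2}\Big],\qquad 0\le\alpha\le1.
$$

**Theorem 2.** *If $\operatorname{Rank}(X)\ge d$, then $1-t_i\le v_d(\alpha_i)\le w_i$, and the second inequality is strict when $\lambda_i>0$. For each $\alpha\in(0,1)$, the supremum of $1-t_1$ over all such designs with $\alpha_1=\alpha$ equals $v_d(\alpha)$.*

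By (3), $v_d(\alpha_i)$ can replace $w_i$ in Theorem 1, and no smaller function of $\alpha_i$ and $d$ can. Slawski (2018) observed that $w_i\ge2/(d+2)$, however dominant the $i$-th component is. In contrast, $v_d(\alpha)\to0$ as $\alpha\to1$.

## 3 Averaged Compressed Least Squares

Thanei et al. also study the average $\hat\beta_d^K=K^{-1}\sum_{k=1}^K\hat\beta_d^{\phi_k}$ over independent copies $\phi_k$ of $\phi$, in the limit $K\to\infty$. Only the fitted values enter the error, and we write $X\hat\beta_d=\lim_{K\to\infty}X\hat\beta_d^K$. Their bound for this estimator is a second direct consequence of Lemma 1.

**Theorem 3** (Thanei et al., 2017, Theorem 4). *If $\operatorname{Rank}(X)\ge d$, then $\tau=\sum_{i=1}^pt_i^2$ lies in $[d^2/p,\,d]$, and*

$$
\mathbb E\|X\beta-X\hat\beta_d\|^2\le\sigma^2\tau+\sum_{i=1}^p\beta_i^2\lambda_iw_i^2 .
$$

The factors are squared because averaging replaces the residual operator $I-P$, which equals its own square, by $I-\bar P$. By Theorem 2, $w_i$ can again be replaced by $v_d(\alpha_i)$.

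## 4 Discussion

The original proof of Theorem 1 rests on the matrix identity

$$
\mathbb E[\phi\phi'\Sigma\phi\phi']=(1+1/d)\Sigma+(s/d)I_p,
$$

which comes from Kabán's calculation and is not derived by Thanei et al. It then differentiates the objective in (2), solves for the minimizer, substitutes it back and combines four terms into $w_i$. The averaged bound requires further steps: the lemma of Marzetta et al., exact error formulas for both estimators, and a comparison of coefficients.

Here both bounds come from one reflection and one scalar estimate, line (5) below. That line also explains the form of (1). The numerator is the mean of $\lambda_i\chi^2_d$. The denominator is the mean of $\lambda_i\chi^2_{d+2}$ plus the sum of the remaining eigenvalues.

Our vector $X\xi$ is parallel to the $i$-th column of $X\phi\phi'$, so its direction already occurs in (2). In (2), however, the coefficient $b$ is chosen before $\phi$ is drawn, whereas projecting onto a line selects the best multiple for each realization automatically. This removes the optimization. It also allows the argument to reach the optimal factors, which (2) cannot do, since its value is exactly $\sum_i\beta_i^2\lambda_iw_i$. The moment method keeps one advantage: it extends to non-Gaussian entries (Kabán, 2014), while our proof uses the Gaussian assumption of Theorem 1.

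## References

Casella, G. and Berger, R. L. (2002). *Statistical Inference*, 2nd edition. Duxbury.

Dereziński, M., Liang, F., Liao, Z., and Mahoney, M. W. (2020). Precise expressions for random projections: Low-rank approximation and randomized Newton. arXiv:2006.10653.

Dereziński, M. and Rebrova, E. (2022). Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. arXiv:2208.09585.

Gower, R. M. (2016). Sketch and project: Randomized iterative methods for linear systems and inverting matrices. PhD thesis, arXiv:1612.06013.

Gower, R. M. and Richtárik, P. (2015). Randomized iterative methods for linear systems. *SIAM Journal on Matrix Analysis and Applications*, 36:1660–1690.

Halko, N., Martinsson, P.-G., and Tropp, J. A. (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53:217–288.

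Hardt, M. and Price, E. (2014). The noisy power method: A meta algorithm with applications. In *Advances in Neural Information Processing Systems*. arXiv:1311.2495.

Kabán, A. (2014). New bounds on compressive linear least squares regression. In *Artificial Intelligence and Statistics*.

Maillard, O.-A. and Munos, R. (2009). Compressed least-squares regression. In *Advances in Neural Information Processing Systems*, pages 1213–1221.

Marzetta, T., Tucci, G., and Simon, S. (2011). A random matrix-theoretic approach to handling singular covariance estimates. *IEEE Transactions on Information Theory*.

Slawski, M. (2018). On principal components regression, random projections, and column subsampling. *Electronic Journal of Statistics*, 12:3673–3712.

Thanei, G.-A., Heinze, C., and Meinshausen, N. (2017). Random projections for large-scale regression. arXiv:1701.05325.

Wang, C. and Townsend, A. (2026). Beyond singular value gaps in randomized subspace approximation. arXiv:2603.01191.

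## 5 Appendix

Throughout, $\operatorname{Rank}(X)\ge d$. The first two proofs together form the complete proof of the main theorem.

**Lemma 1.** *For every $i$: i) $\bar Px_i=t_ix_i$; ii) $t_i\ge1-w_i$.*

*Proof.* If $\lambda_i=0$, then $x_i=0$ and $w_i=1$, so both claims hold. Let $\lambda_i>0$.

i) The reflection $H=I-2x_ix_i'/\lambda_i$ negates $x_i$ and fixes the other columns of $X$. Applying it to $X\phi$ amounts to negating the $i$-th row of $\phi$, so $HPH$ has the same law as $P$. Hence $H$ commutes with $\bar P$, and $H\bar Px_i=-\bar Px_i$. So $\bar Px_i$ is a multiple of $x_i$, and the factor is $x_i'\bar Px_i/\lambda_i=t_i$.

ii) Let $g_1,\dots,g_p$ be the rows of $\sqrt d\,\phi$, which are independent $\mathcal N(0,I_d)$ vectors. Put

$$
\xi=\sqrt d\,\phi\,g_i/\|g_i\|,\qquad\text{that is,}\qquad \xi_j=\langle g_j,g_i\rangle/\|g_i\|.
$$

Then $\xi_i^2=\|g_i\|^2\sim\chi_d^2$. Given $g_i$, the other $\xi_j$ are i.i.d. $\mathcal N(0,1)$. Therefore $S=\sum_{j\ne i}\lambda_j\xi_j^2$ is independent of $\xi_i$ and has mean $s-\lambda_i$. Since $X\xi$ lies in the range of $P$,

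$$
\frac{\|Px_i\|^2}{\lambda_i}\ \ge\ \frac{\langle x_i,X\xi\rangle^2}{\lambda_i\|X\xi\|^2}\ =\ \frac{\lambda_i\xi_i^2}{\lambda_i\xi_i^2+S}. \tag{4}
$$

The $\chi^2_k$ densities $f_k(y)=y^{k/2-1}e^{-y/2}/\big(2^{k/2}\Gamma(k/2)\big)$ satisfy $y\,f_d(y)=d\,f_{d+2}(y)$. Take expectations in (4), then apply this identity and $\mathbb E[1/Z]\ge1/\mathbb E[Z]$ for $Z>0$. With the chi-squared variables independent of $S$, we get

$$
t_i\ \ge\ \mathbb E\Big[\frac{\lambda_i\chi^2_d}{\lambda_i\chi^2_d+S}\Big]\ =\ \mathbb E\Big[\frac{d\lambda_i}{\lambda_i\chi^2_{d+2}+S}\Big]\ \ge\ \frac{d\lambda_i}{(d+2)\lambda_i+s-\lambda_i}. \tag{5}
$$

By (1), the right-hand side is $1-w_i$. ∎

**Theorem 1.** $\ \mathbb E\|X\beta-X\hat\beta_d^{\phi}\|^2\le\sigma^2d+\sum_i\beta_i^2\lambda_iw_i$.

*Proof.* The error $X\beta-PY$ is the difference of the orthogonal vectors $(I-P)X\beta$ and $P\varepsilon$. Hence

$$
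\mathbb E\|X\beta-PY\|^2=\sigma^2\operatorname{trace}(\bar P)+(X\beta)'(I-\bar P)X\beta .
$$

The $d$ columns of $X\phi$ are i.i.d. Gaussian with a covariance matrix of rank at least $d$. They are thus linearly independent almost surely, and $\operatorname{trace}(\bar P)=d$. Since $X\beta=\sum_i\beta_ix_i$, Lemma 1 i) turns the second term into $\sum_i\beta_i^2\lambda_i(1-t_i)$. This proves (3), and Lemma 1 ii) gives the bound. ∎

**Theorem 2.** *We have $1-t_i\le v_d(\alpha_i)\le w_i$, with the second inequality strict when $\lambda_i>0$. For $\alpha\in(0,1)$, the supremum of $1-t_1$ over designs with $\alpha_1=\alpha$ is $v_d(\alpha)$.*

*Proof.* If $\lambda_i=0$, all three quantities equal one. Let $\lambda_i>0$. The right-hand side of (4) is convex in $S$, so Jensen's inequality, applied given $\xi_i$, yields

$$
t_i\ge\mathbb E\Big[\frac{\lambda_i\chi_d^2}{\lambda_i\chi_d^2+s-\lambda_i}\Big]=1-v_d(\alpha_i).
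$$

The last two steps of (5), with the constant $s-\lambda_i$ in place of $S$, show that $1-v_d(\alpha_i)>1-w_i$. The inequality is strict because $\chi^2_{d+2}$ is not constant.

For the supremum, take $n=p>d$ and $X=\Sigma^{1/2}$, with $\lambda_1=\alpha$ and $\lambda_j=(1-\alpha)/(p-1)$ for $j\ge2$. Use one infinite sequence $g_1,g_2,\dots$ for all $p$. By the strong law of large numbers, almost surely as $p\to\infty$,

$$
\frac{\|Px_1\|^2}{\lambda_1}=\alpha\,g_1'\Big(\sum_{j=1}^p\lambda_jg_jg_j'\Big)^{-1}g_1\ \longrightarrow\ \alpha\,g_1'\big(\alpha g_1g_1'+(1-\alpha)I_d\big)^{-1}g_1=\frac{\alpha\|g_1\|^2}{\alpha\|g_1\|^2+1-\alpha}.
$$

The left-hand side lies in $[0,1]$, so bounded convergence gives $t_1\to1-v_d(\alpha)$. ∎

**Theorem 3.** *We have $\tau=\sum_it_i^2\in[d^2/p,\,d]$ and $\mathbb E\|X\beta-X\hat\beta_d\|^2\le\sigma^2\tau+\sum_i\beta_i^2\lambda_iw_i^2$.*

*Proof.* Orthogonal projections are bounded, so the strong law of large numbers gives $X\hat\beta_d=\bar PY$ almost surely. The matrix $\bar P$ vanishes on the orthogonal complement of the column space of $X$. Together with Lemma 1 i), this shows that $\sum_it_i=\operatorname{trace}(\bar P)=d$ and $\operatorname{trace}(\bar P^2)=\tau$. Since $\varepsilon$ has mean zero,

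$$
\mathbb E\|X\beta-\bar PY\|^2=\sigma^2\operatorname{trace}(\bar P^2)+\|(I-\bar P)X\beta\|^2=\sigma^2\tau+\sum_{i=1}^p\beta_i^2\lambda_i(1-t_i)^2 .
$$

The bound follows from $0\le1-t_i\le w_i$. Finally, the Cauchy–Schwarz inequality and $0\le t_i\le1$ give

$$
\frac{d^2}{p}=\frac1p\Big(\sum_{i=1}^pt_i\Big)^2\le\tau\le\sum_{i=1}^pt_i=d. \qquad\blacksquare
$$
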